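# The Price of Waking Up: Minimax Regret on Arbitrary Families of Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with expert advice when the regret must be small both overall and on every subsequence of rounds from a given family. The subsequences may be fixed in advance, as in adaptive regret, or selected by adversarial contexts, as in multi-group learning. The standard solution uses specialist experts and pays the logarithm of the number of subsequences. For intervals this is known to be wasteful, and Fixed Share is optimal. We determine the correct price for every family.

The answer is a combinatorial quantity $\Lambda$, which counts the leaves of a shattered tree but halves a leaf's contribution each time its subsequence is found awake. For every family, horizon and number $N$ of experts, the minimax regret under mix loss is within universal constant factors of $\ln(N\Lambda)$. It equals $(1+o(1))\ln(N\Lambda)$ whenever the Littlestone dimension of the family is $o(\ln(N\Lambda))$. We obtain the sharp rate for unions of intervals, and bounds independent of the horizon for some infinite families on which counting bounds diverge. The main tool is a maximal inequality for the restrictions of a martingale to a family of subsequences.

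**Keywords:** online learning, adaptive regret, specialist experts, multi-group learning, minimax regret

## 1. Introduction

In prediction with expert advice, Learner combines the predictions of $N$ experts over $T$ rounds. Under logarithmic loss he can keep his total loss within $\ln N$ of that of the best expert, whatever the data.

A small total may hide poor performance on part of the data, so one often asks for small regret on many subsequences at once. Taking all time intervals gives *adaptive regret* (Hazan and Seshadhri, 2009). Unions of a few intervals arise when an expert becomes useful again after a pause (Koolen et al., 2012). General selection rules were studied by Lehrer (2003) and Blum and Mansour (2007). In *multi-group learning* each round concerns an individual, and each group of individuals defines a subsequence (Blum and Lykouris, 2020; Acharya et al., 2023; Deng et al., 2024).

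The specialists of Freund et al. (1997) handle all these tasks. Given a family $\mathcal G$, one makes a copy of each expert for each subsequence and lets it sleep outside that subsequence. The regret is at most $\ln N+\ln|\mathcal G|$. An infinite family of Littlestone dimension $d$ can first be covered by the experts of Ben-David et al. (2009), which gives $\ln N+d\ln(eT/d)$. We call these *counting bounds*.

Adamskiy et al. (2016) showed that counting can give the wrong answer. There are about $T^2/2$ intervals, yet Fixed Share (Herbster and Warmuth, 1998) has regret at most $\ln N+\ln T$ on each of them. They also proved that Fixed Share is optimal. In effect, Learner pays for the time at which a specialist wakes up, but not for the time at which it falls asleep. Their proofs are specific to intervals. We ask what Learner has to pay for in general.

**Our results.** We introduce the *waking number* $\Lambda$ of a family (Definition 1). Write $L=\ln(N\Lambda)$, and let $V$ be the minimax regret under mix loss. We always assume that the full sequence belongs to the family, so that ordinary regret is among the requirements.

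1. We give an algorithm with regret $O(L)$ on every subsequence in the family. The waking number never exceeds the counts above, and it can stay bounded when they diverge.
2. We prove a matching lower bound for every family. To our knowledge, no such characterisation of the minimax regret was previously available.
3. We extend the characterisation to guarantees that vary from one subsequence to another. We also transfer the upper bound to mixable and bounded losses, and the lower bound, with a longer horizon, to games such as square loss.

The first two results combine into Theorem 9:

$$L/16\;\le\;V\;\le\;61L, \tag{1a}$$

$$|V-L|\;\le\;d\Big(8\ln\frac{3L}{d}+27\Big)\qquad\text{if }d\ge1. \tag{1b}$$

Here are three instances. The first row gives leading terms for $k=o(T)$.

| Family | Counting bound | Minimax regret |
|---|---|---|
| Unions of $k$ intervals | $\ln N+2k\ln(T/k)$ | $\ln N+k\ln(T/k)$ |
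| Complements of subspaces of $\mathbb R^k$, $T\ge k$ | $\ln N+k\ln(eT/k)$ | $\Theta(\ln N+k)$ |
| Any family of sets of rounds closed under complement | $\ln N+\ln\lvert\mathcal G\rvert$ | $\Theta(\ln N+\ln\lvert\mathcal G\rvert)$ |

For single intervals, the exact result of Adamskiy et al. (2016) remains sharper than (1b). Our algorithm is defined by backward induction, and we do not claim that it is efficient.

**Related techniques.** Shattered trees and the Standard Optimal Algorithm are due to Littlestone (1988). Unequal treatment of the two labels appears in work on apple tasting (Helmbold et al., 2000; Raman et al., 2024). Our upper bound follows Alon et al. (2021) in chaining randomised versions of the Standard Optimal Algorithm, and we organise the chaining in the PAC-Bayesian style of Audibert and Bousquet (2007). The new ingredient is a randomised approximation whose cost depends on $\Lambda$ and on the time for which a subsequence is awake, but not on the time for which it sleeps. Turning martingale inequalities into algorithms is the method of Rakhlin and Sridharan (2017) and Foster et al. (2018).

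**Outline.** Section 2 defines the game and the waking number. Section 3 constructs the algorithm. Section 4 proves the lower bound and works out the examples. Other losses are treated in Appendix A.

## 2. Setup

Fix $N\ge2$, $T\ge1$ and nonempty sets of *contexts* $X_1,\dots,X_T$ with union $X$. Let $\mathcal G$ be a family of subsets of $X$, called *groups*, with $X\in\mathcal G$. All of these are known to Learner. The choice $X_t=\{t\}$ gives subsequences that are fixed in advance. The choice $X_t=X$ gives multi-group learning with adversarial contexts.

> **Protocol 1** Mix-loss prediction with contexts
>
> **for** $t=1,\dots,T$ **do**
> 1. Reality reveals $x_t\in X_t$.
> 2. Learner chooses a probability vector $(u_t^1,\dots,u_t^N)$.
> 3. Reality reveals losses $\ell_t^1,\dots,\ell_t^N\in(-\infty,\infty]$.
> 4. Learner incurs $\ell_t=-\ln\sum_n u_t^ne^{-\ell_t^n}$.

The regret to expert $n$ on group $S$ is

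$$R_S^n=\sum_{t:\,x_t\in S}(\ell_t-\ell_t^n).$$

If expert $n$ has infinite loss in one of these rounds, we set $R_S^n=-\infty$. The *minimax regret* $V$ is the infimum over algorithms of the supremum of $R_S^n$ over data, groups and experts. We have $V\ge\ln N$: in the first round Reality gives infinite loss to all experts except one of least weight, and she sets all other losses to zero.

A *shattered tree* for a family $\mathcal V\subseteq\mathcal G$ is a finite binary tree of the following kind. Each internal node has a label $(t,x)$ with $x\in X_t$, and two outgoing edges marked *in* and *out*. The rounds $t$ strictly increase along each path, but need not be consecutive. For each leaf, some $S\in\mathcal V$ contains the contexts at which the path to that leaf takes an in-edge, and omits those at which it takes an out-edge. A single leaf is shattered by every nonempty family.

**Definition 1** *For $\theta\in(0,1]$, the $\theta$-weight of a tree is*

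$$\sum_{\text{leaves }z}\theta^{\,\text{number of in-edges on the path to }z}.$$

*Let $\Lambda^\theta$ be the largest $\theta$-weight of a shattered tree for $\mathcal G$. The* waking number *is $\Lambda=\Lambda^{\theta}$ with $\theta=\frac12$. The* dimension *$d$ is the largest depth of a complete shattered tree.*

The superscript $\theta$ is an index. The maxima exist because only finitely many tree shapes are possible. When $X_t=X$, the dimension is the minimum of $T$ and the Littlestone dimension. In general it also respects the order of the rounds. If $M$ is the largest number of leaves of a shattered tree, then $\Lambda\le M\le|\mathcal G|$.

We write $\Lambda_t^\theta(\mathcal V)$, $\Lambda_t(\mathcal V)$ and $d_t(\mathcal V)$ for the same quantities defined from trees for $\mathcal V$ that use only rounds $t,\dots,T$. For the empty family they are $0$, $0$ and $-1$. They are nondecreasing in $\mathcal V$ and nonincreasing in $t$.

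**Fact 2** *Let $\mathcal V\neq\emptyset$ and $x\in X_t$. Put $\mathcal V^1=\{S\in\mathcal V:x\in S\}$ and $\mathcal V^0=\mathcal V\setminus\mathcal V^1$. Then*

$$\Lambda_t^\theta(\mathcal V)\ \ge\ \Lambda_{t+1}^\theta(\mathcal V^0)+\theta\,\Lambda_{t+1}^\theta(\mathcal V^1), \tag{2a}$$

$$d_t(\mathcal V)\ \ge\ 1+\min\{d_{t+1}(\mathcal V^0),\,d_{t+1}(\mathcal V^1)\}. \tag{2b}$$

**Proof** If both parts are nonempty, join trees for them under a root $(t,x)$. Otherwise use monotonicity. ∎

The usual induction on (2b) gives $M\le\binom T{\le d}:=\sum_{j\le d}\binom Tj$. Thus $L=\ln(N\Lambda)$ is at most each of the counting bounds. The next lemma shows that the choice $\theta=\frac12$ is only a normalisation.

**Lemma 3** *For $0<\theta\le\frac12$ we have $\Lambda^\theta\ge(1+\theta)^d$ and $\Lambda^\theta\ge\theta^d\Lambda$. Consequently*

$$d\le\frac{\ln\Lambda}{\ln(3/2)}\qquad\text{and}\qquad\ln\Lambda\le\Big(1+\frac{\ln(1/\theta)}{\ln(1+\theta)}\Big)\ln\Lambda^\theta. \tag{3}$$

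**Proof** A complete tree of depth $d$ has $\theta$-weight $(1+\theta)^d$.

For the second claim we show $\Lambda_t^\theta(\mathcal V)\ge\theta^{d_t(\mathcal V)}\Lambda_t(\mathcal V)$ for nonempty $\mathcal V$, by backward induction on $t$. Both sides are $1$ at $t=T+1$. If an optimal tree for $\Lambda_t(\mathcal V)$ does not use round $t$, the claim follows from the hypothesis and monotonicity.

Otherwise its root is some $(t,x)$, and $\Lambda_t(\mathcal V)=\lambda_0+\lambda_1/2$ with $\lambda_i=\Lambda_{t+1}(\mathcal V^i)$. Put $r=d_t(\mathcal V)$. If $d_{t+1}(\mathcal V^1)<r$, then (2a) gives

$$\Lambda_t^\theta(\mathcal V)\ge\theta^r\lambda_0+\theta\cdot\theta^{r-1}\lambda_1.$$

If not, then $d_{t+1}(\mathcal V^0)<r$ by (2b), and monotonicity gives

$$\Lambda_t^\theta(\mathcal V)\ge\max\{\theta^{r-1}\lambda_0,\theta^r\lambda_1\}\ge\theta^r\max\{2\lambda_0,\lambda_1\}.$$

Both bounds are at least $\theta^r(\lambda_0+\lambda_1/2)$. The inequalities (3) follow from the two claims. ∎

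## 3. An Algorithm with Low Regret on Every Group

We first reduce Learner's task to a probability bound. We then prove that bound by approximating all groups with one random process.

### 3.1 From Probability Bounds to Algorithms

A *betting strategy* chooses in each round $t$ a context $x_t\in X_t$ and the law of a random multiplier $r_t$. Both may depend on $r_1,\dots,r_{t-1}$. The law has mean $1$, and is either the point mass at $1$ or is supported on two points $0<a<1<b$. The final capital of group $S$ is

$$K(S)=\prod_{t:\,x_t\in S}r_t.$$

Fix a target $\phi:\mathcal G\to\mathbb R$. For any function $K:\mathcal G\to[0,\infty)$, let $K[x,r]$ be obtained by multiplying $K(S)$ by $r$ for every $S\ni x$. Define

$$\Phi_T(K)=\mathbf 1\{\exists S:\ln K(S)>\phi(S)\},\qquad\Phi_{t-1}(K)=\sup\ \mathbb E\,\Phi_t(K[x,r]),$$

where the supremum is over $x\in X_t$ and the allowed laws of $r$. Each $\Phi_t$ takes values in $[0,1]$ and is nondecreasing in $K$. By backward induction, $\Phi_0(\mathbf 1)$ is the supremum over betting strategies of the probability that some group exceeds its target.

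> **Algorithm 1**
>
> Set $\gamma=1/(4NT)$ and $K_0^n=\mathbf 1$ for each expert $n$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Read $x_t$ and compute $\displaystyle\beta_t^n=\sup_{b>1}\frac{\Phi_t(K_{t-1}^n[x_t,b])-\Phi_{t-1}(K_{t-1}^n)}{b-1}$.
> 2. Play $u_t^n$ proportional to $\beta_t^n+\gamma$.
> 3. Read the losses. Put $r_t^n=e^{\ell_t-\ell_t^n}$, with $r_t^n=0$ if $\ell_t^n=\infty$.
> 4. Set $K_t^n=K_{t-1}^n[x_t,r_t^n]$.

**Lemma 4** *Suppose that $\mathbb P(\exists S:\ln K(S)>\phi(S))\le1/(2N)$ under every betting strategy. Then Algorithm 1 guarantees $R_S^n\le\phi(S)$ for all $S$ and $n$.*

**Proof** Fix $t$ and $n$. Write $g(r)=\Phi_t(K_{t-1}^n[x_t,r])$ and $F=\Phi_{t-1}(K_{t-1}^n)$. For $0<a<1<b$, the mean-one law on $\{a,b\}$ has $\mathbb Eg\le F$. This rearranges to

$$\frac{g(b)-F}{b-1}\le\frac{F-g(a)}{1-a}.$$

So $\beta_t^n$ is finite, and letting $b\to\infty$ shows that it is nonnegative. Together with $g(1)\le F$, the display gives

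$$g(r)\le F+\beta_t^n(r-1)$$

for all $r>0$. By monotonicity of $g$ this also holds at $r=0$.

All weights $u_t^n$ are positive, so all $r_t^n$ are finite and $\sum_nu_t^nr_t^n\le1$. Hence

$$\sum_n\beta_t^n(r_t^n-1)\ \le\ \sum_n(\beta_t^n+\gamma)(r_t^n-1)+N\gamma\ \le\ N\gamma.$$

It follows that $\sum_n\Phi_T(K_T^n)\le N\Phi_0(\mathbf 1)+NT\gamma\le3/4$. Every term on the left is an indicator, so every term is zero. Finally, $\ln K_T^n(S)=R_S^n$. ∎

### 3.2 Tracking a Group from Outside

Fix a betting strategy. We realise it in continuous time, so that an approximation to a group can correct itself in the middle of a round.

Let $B$ be a standard Brownian motion and $\sigma_0=0$. Let $\sigma_t$ be the first time $s\ge\sigma_{t-1}$ at which

$$\exp\big(B_s-B_{\sigma_{t-1}}-(s-\sigma_{t-1})/2\big)$$

lies in the support of the law chosen for round $t$, and let $r_t$ be its value then. These times are almost surely finite. The stopped process is a bounded martingale, so $r_t$ has conditional mean $1$ and therefore has the required law.

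For a step function $h$ on $(0,\sigma_T]$, write $B(h)=\int h\,dB$, which is a finite sum of increments, and $\|h\|^2=\int h^2\,ds$. Let $h_S$ equal $\mathbf 1\{x_t\in S\}$ on $(\sigma_{t-1},\sigma_t]$. Then

$$\ln K(S)=B(h_S)-\tfrac12\|h_S\|^2. \tag{4}$$

The *tracker* with rate $\rho>0$ produces a random $\{0,1\}$-valued step function $h$, using randomness independent of $B$. It maintains a family $\mathcal V$, initially $\mathcal G$. In round $t$ it splits $\mathcal V$ by $x_t$ as in Fact 2, and proceeds in one of two ways.

- *Lazy round: $d_{t+1}(\mathcal V^0)<d_t(\mathcal V)$.* The tracker sets $h=1$ and starts an exponential clock of rate $\rho$. If the clock rings before the round ends, it sets $h=0$ for the rest of the round and replaces $\mathcal V$ by $\mathcal V^0$. Otherwise it leaves $\mathcal V$ unchanged.
- *Guessing round: all other cases.* The tracker guesses $i=1$ with probability $\Lambda_{t+1}(\mathcal V^1)/(2\Lambda_t(\mathcal V))$, and $i=0$ otherwise. It sets $h=i$ for the whole round and replaces $\mathcal V$ by $\mathcal V^i$.

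If $\mathcal V$ becomes empty, then $h=0$ from that time on. Given the Brownian path, let $P$ be the law of the tracker's run, that is, of its guesses and of the times of the rings that occur.

We compare $P$ with the law $Q$ of a tracker *guided by $S$ at rate $\rho'$*. This tracker always guesses $\mathbf 1\{x_t\in S\}$. In a lazy round its clock never rings if $x_t\in S$, and has rate $\rho'$ if $x_t\notin S$.

**Lemma 5** *Fix the Brownian path, a group $S$ and $\rho'\ge2\rho$. Under $Q$ we have $h\ge h_S$, and*

$$\mathbb E_Q\|h-h_S\|^2\le\frac d{\rho'},\qquad\mathrm{KL}(Q\|P)\le\ln\Lambda+d\ln\frac{\rho'}\rho+\rho\|h_S\|^2.$$

**Proof** Under $Q$, the group $S$ always stays in $\mathcal V$, and $h\ge h_S$ by construction. The quantity $d_t(\mathcal V)$ starts at $d$, never increases and stays nonnegative. It drops at each ring, by the definition of a lazy round. It also drops at each guess $i=1$, by (2b). Therefore

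$$\#\text{rings}+\#\{\text{guesses }i=1\}\le d. \tag{5}$$

The functions $h$ and $h_S$ differ only in lazy rounds with $x_t\notin S$, before the clock rings. In such a round of length $\tau$, the expected duration of the disagreement is $(1-e^{-\rho'\tau})/\rho'$. This is the probability of a ring divided by $\rho'$. Summing over rounds and using (5) proves the first bound.

For the second bound we estimate $dQ/dP$ round by round. By (2a), the guess $i$ has $P$-probability at least $2^{-i}\Lambda_{t+1}(\mathcal V^i)/\Lambda_t(\mathcal V)$. The quantity $\Lambda_t(\mathcal V)$ starts at $\Lambda$, ends at $1$ and does not increase in lazy rounds. So the guessing rounds together contribute a factor of at most $\Lambda\,2^{\#\{\text{guesses }i=1\}}$.

A lazy round of length $\tau$ with $x_t\in S$ contributes $e^{\rho\tau}$. These lengths sum to at most $\|h_S\|^2$. A lazy round with $x_t\notin S$ contributes at most $\rho'/\rho$ if the clock rings, and at most $1$ otherwise. Since $\rho'/\rho\ge2$, (5) gives

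$$\frac{dQ}{dP}\le\Lambda\,(\rho'/\rho)^d\,e^{\rho\|h_S\|^2}.\qquad\blacksquare$$

Neither bound involves the total duration $\sigma_T$. The only duration that appears is $\|h_S\|^2$, and the negative drift in (4) will pay for it.

### 3.3 A Maximal Inequality

For one group, Markov's inequality gives $\ln K(S)\le\ln(1/\delta)$ with probability at least $1-\delta$. We now bound all groups simultaneously.

**Theorem 6** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Under any betting strategy, with probability at least $1-\delta$, every $S\in\mathcal G$ satisfies*

$$\ln K(S)\le(1+3\epsilon)\ln\frac\Lambda\delta+d\Big(8\ln\frac1\epsilon+19\Big)+4.$$

**Proof** Use the tracker with rate $\rho=\epsilon/16$. Put $\eta_0=1/(1+\epsilon)$ and $\eta_k=2^k/\epsilon$ for $k\ge1$. Define the following functions of the Brownian path:

$$Y_0=\mathbb E_{h\sim P}\exp\Big(\eta_0B(h)-\frac{\eta_0^2}2\|h\|^2\Big),$$

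$$Y_k=\mathbb E_{(h,h')\sim P\times P}\exp\Big(\eta_kB(h-h')-\frac{\eta_k^2}2\|h-h'\|^2\Big)\qquad(k\ge1).$$

Once the trackers' internal randomness is fixed, $h$ and $h'$ are bounded predictable processes. Each exponential is then the final value of a nonnegative supermartingale started at $1$. Fubini's theorem gives $\mathbb EY_k\le1$. By Markov's inequality applied to $\sum_k2^{-k-1}Y_k$, with probability at least $1-\delta$,

$$\ln Y_k\le\ln\frac1\delta+(k+1)\ln2\qquad\text{for all }k\ge0. \tag{6}$$

Fix a path satisfying (6) and a group $S$, and put $v=\|h_S\|^2$. Let $Q_k$ be guided by $S$ at rate $4^k/\epsilon$, and let $m_k=\mathbb E_{Q_k}B(h)$. With

$$A=\ln\Lambda+d\ln\frac{16}{\epsilon^2}+\rho v,$$

Lemma 5 gives

$$\mathrm{KL}(Q_k\|P)\le A+kd\ln4,\qquad\mathbb E_{Q_k}\|h-h_S\|^2\le\epsilon d\,4^{-k}.$$

The difference $B(h)-B(h_S)$ is a sum of at most $T$ increments of the fixed path, over intervals whose total length tends to zero in $Q_k$-probability. The path is bounded and uniformly continuous on $[0,\sigma_T]$. Hence $m_k\to B(h_S)$.

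We now use the change of measure inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$. Under $Q_0$ we have $\|h\|^2=v+\|h-h_S\|^2$. Applying the inequality to $Y_0$ and dividing by $\eta_0$ gives

$$m_0\le\frac v{2(1+\epsilon)}+\frac d2+(1+\epsilon)\Big(A+\ln\frac1\delta+\ln2\Big).$$

For $k\ge1$ apply it to $Y_k$ and the measure $Q_k\times Q_{k-1}$. All three functions $h,h',h_S$ are $\{0,1\}$-valued, so $\|h-h'\|^2\le\|h-h_S\|^2+\|h'-h_S\|^2$. The right side has mean at most $5\epsilon d\,4^{-k}$. Therefore

$$m_k-m_{k-1}\le\frac52d\,2^{-k}+\epsilon2^{-k}\Big(2A+(2k-1)d\ln4+\ln\frac1\delta+(k+1)\ln2\Big).$$

We sum these bounds, using $\sum_{k\ge1}2^{-k}(2k-1)=\sum_{k\ge1}2^{-k}(k+1)=3$ and $\epsilon\le1$:

$$B(h_S)\le\frac v{2(1+\epsilon)}+(1+3\epsilon)\Big(A+\ln\frac1\delta\Big)+3d+3d\ln4+5\ln2.$$

Subtract $v/2$, as in (4). The total coefficient of $v$ becomes

$$-\frac{\epsilon}{2(1+\epsilon)}+\frac{(1+3\epsilon)\epsilon}{16}\ \le\ -\frac\epsilon4+\frac\epsilon4\ =\ 0.$$

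The remaining terms give the claim, because $1+3\epsilon\le4$, $\ 4\ln16+3+3\ln4<19$ and $5\ln2<4$. ∎

Taking $\delta=1/(2N)$ and applying Lemma 4 gives our regret bound.

**Corollary 7** *For every $\epsilon\in(0,1]$, an instance of Algorithm 1 guarantees, for all groups and experts,*

$$R_S^n\le(1+3\epsilon)L+d\Big(8\ln\frac1\epsilon+19\Big)+7.$$

## 4. The Minimax Regret

We now show that no algorithm does substantially better. Section 4.1 constructs hard data from a shattered tree. Section 4.2 combines the bounds and gives examples. Section 4.3 treats guarantees that differ between groups.

### 4.1 Hard Data for an Arbitrary Family

Reality confronts Learner with the dilemma that Adamskiy et al. (2016, Theorem 8) used for intervals. If he puts much weight on a challenger to the leading expert, his overall regret can grow. If he puts little, his regret on a group that is awake now can grow. We repeat this dilemma along a tree. The challenger's wins are given a finite, calibrated size, so that they do not erase the overall regret already collected.

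**Theorem 8** *Let $\kappa\in(0,1]$ and $\theta=\big(\frac\kappa{1+\kappa}\big)^{1+\kappa}$. For every algorithm there are data, a group $S$ and an expert $n$ such that*

$$R_S^n+\kappa R_X^1\ \ge\ \ln\big(1+(N-1)(\Lambda^\theta-1)\big).$$

*In particular, $(1+\kappa)V$ is at least the right side.*

**Proof** Take a shattered tree of $\theta$-weight $\Lambda^\theta$. Let $w(z)$ be the $\theta$-weight of the subtree rooted at $z$. Reality walks from the root to a leaf, and $S$ will be a group that agrees with her path. In rounds not on the path she chooses any context and sets all losses to zero. Expert 1 has loss zero in every round.

Reality keeps a set of $m$ *candidates*, initially the experts $2,\dots,N$. At node $z$ define the potential

$$A=1+m(w(z)-1).$$

Suppose that $z$ has label $(t,x)$, out-child $z_0$ and in-child $z_1$. Then $A=A_0+\theta m\,w(z_1)$, where $A_0=1+m(w(z_0)-1)$. In round $t$ Reality presents $x$ and observes Learner's weights.

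*Case 1: $(u_t^1)^\kappa\le A_0/A$.* She gives infinite loss to all experts except expert 1, and moves to $z_0$. The new potential is $A_0$. Since $x\notin S$, the round contributes

$$\kappa\ell_t=-\kappa\ln u_t^1\ge\ln(A/A_0)$$

to $R_S^n+\kappa R_X^1$.

*Case 2: $(u_t^1)^\kappa>A_0/A$.* Let $n$ be a candidate of least weight. By concavity of $y\mapsto y^\kappa$,

$$\kappa m\,u_t^n\le\kappa(1-u_t^1)\le1-(u_t^1)^\kappa<\frac{\theta m\,w(z_1)}A.$$

Put $E=A/(\theta w(z_1))$, so that $u_t^nE\le1/\kappa$. Reality gives loss $-\ln E$ to expert $n$, and infinite loss to all experts other than $1$ and $n$. She makes $n$ the only candidate and moves to $z_1$. The new potential is $w(z_1)$. We have $\ell_t\ge-\ln(1+1/\kappa)$ and $x\in S$, so the round contributes

$$\ln E+(1+\kappa)\ell_t\ \ge\ \ln E+\ln\theta\ =\ \ln\big(A/w(z_1)\big).$$

The expert $n$ is the same in all occurrences of Case 2. If there are none, take $n=2$. In both cases the contribution is at least the decrease of $\ln A$. At a leaf $A=1$, so summing along the path proves the theorem. ∎

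### 4.2 The Waking Number Determines the Minimax Regret

**Theorem 9** *For every family $\mathcal G$ containing $X$, all context sets, and all $N\ge2$ and $T\ge1$, the minimax regret satisfies* (1a) *and* (1b)*.*

**Proof** Corollary 7 with $\epsilon=1$ gives $V\le4L+19d+7$. Since $d\le L/\ln(3/2)$ and $L\ge\ln2$, this is at most $61L$.

Theorem 8 with $\kappa=1$ has $\theta=\frac14$ and gives $2V\ge\ln\Lambda^\theta$. By (3), $\ln\Lambda\le7.5\ln\Lambda^\theta\le15V$. Adding $\ln N\le V$ completes the proof of (1a).

Now let $d\ge1$ and set $\epsilon=\kappa=d/(3L)$, which is at most $1$ by (3). Corollary 7 gives

$$V\le L+d\Big(8\ln\frac{3L}d+20\Big)+7,$$

which implies the upper half of (1b).

For the lower half, the $\theta$ of Theorem 8 satisfies $\kappa^2/4\le\theta\le\frac12$. Since $\Lambda^\theta\ge1+\theta$, we have $\Lambda^\theta-1\ge\theta\Lambda^\theta/2$. Lemma 3 then gives $(N-1)(\Lambda^\theta-1)\ge\theta^{d+1}N\Lambda/4$. By Theorem 8,

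$$V\ \ge\ L-\kappa L-(d+1)\ln\frac4{\kappa^2}-\ln4\ \ge\ L-d\Big(4\ln\frac{3L}d+5\Big).\qquad\blacksquare$$

The logarithm in (1b) cannot be dropped. Take $N=2$, $X_t=\{t\}$, and the family consisting of $X$ and all singletons. Then $d\le2$ and $L=\ln T+O(1)$. Fixed Share with constant rate $\alpha\le\frac12$ has regret at most $\ln(1/\alpha)$ on singletons and $\ln2-(T-1)\ln(1-\alpha)$ overall (Adamskiy et al., 2016, Corollary 5). The choice $\alpha=(\ln T)/(2T)$ gives $V\le L-\ln L+O(1)$.

We now compute the waking number in three cases.

#### 4.2.1 Example 1: Unions of Intervals

**Corollary 10** *Let $X_t=\{t\}$ and let $\mathcal G$ consist of all unions of at most $k$ intervals. If $1\le k=o(T)$, then*

$$V=(1+o(1))\big(\ln N+k\ln(T/k)\big).$$

*For fixed $k$ we have $V=\ln N+k\ln T+O(\ln\ln(NT))$.*

**Proof** Encode each leaf of a shattered tree by its path, writing $1$ for in and $0$ for out, and pad with zeros to length $T$. The strings are distinct, and each has at most $k$ runs of ones. In particular $d\le2k$. A string is determined by the starting positions and lengths of its runs. Since $\sum_{j\ge1}2^{-j}=1$, summing over the lengths leaves $\Lambda\le\binom T{\le k}$.

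Conversely, $\mathcal G$ contains all sets of at most $k$ rounds. Identify such a set by querying the rounds in order, omitting queries whose answer is forced. This is a shattered tree with $\binom T{\le k}$ leaves and at most $k$ in-edges per path. So $\Lambda\ge2^{-k}\binom T{\le k}$.

Hence $L=\ln N+k\ln(T/k)+O(k)$, and (1b) applies. ∎

Applying the bound $\ln N+\ln T$ of Fixed Share to each interval pays $k$ times for the expert. Counting pays once for the expert, but pays for all $2k$ endpoints. To leading order, the optimal algorithm pays once for the expert and only for the $k$ starting points.

#### 4.2.2 Example 2: Groups Defined by Exceptions

**Corollary 11** *Let $X_t=X$ and $T\ge k$. Then $V=\Theta(\ln N+k)$, uniformly in $T$, in each of the following cases:*

- *$X$ is infinite, and the groups are the sets that omit at most $k$ contexts;*
- *$X=\mathbb R^k\setminus\{0\}$, and the groups are the complements of linear subspaces.*

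**Proof** In both cases every path of a shattered tree has at most $k$ out-edges. This is clear in the first case. In the second, the in-edge of a node shows that its context lies outside the span of the earlier out-contexts. So the out-contexts on a path are linearly independent.

A tree with at most $k$ out-edges per path has $\frac12$-weight at most $2^k$. This follows by induction on the tree, since $2^{k-1}+\frac122^k=2^k$. Also $d\ge k$, as witnessed by any $k$ contexts in the first case and by a basis in the second. Thus $(3/2)^k\le\Lambda\le2^k$. ∎

Compare the family consisting of $X$ and all sets that *contain* at most $k$ contexts. It has $\Lambda\ge2^{-k}\binom Tk$, so its minimax regret diverges with $T$. Apart from the single group $X$, it is the mirror image of the first family above. Cardinality, Littlestone dimension and sequential covering numbers are unchanged by complementation. None of them can therefore determine the minimax regret.

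#### 4.2.3 Example 3: When Counting Is Right

Recall that $M$ is the largest number of leaves of a shattered tree. When $X_t=\{t\}$, querying the rounds in order shows that $M=|\mathcal G|$.

**Corollary 12** *If $\mathcal G$ is closed under complementation, then $V=\Theta(\ln N+\ln M)$.*

**Proof** Write $\overline{\mathcal V}$ for the family of complements of members of $\mathcal V$. Suppose that $\mathcal V$ shatters a tree with $m$ leaves using rounds $t,\dots,T$. We claim that $\Lambda_t(\mathcal V)\Lambda_t(\overline{\mathcal V})\ge\sqrt m$.

We use induction on the tree. A leaf is trivial. Otherwise, by monotonicity, we may assume that the root uses round $t$. Let its out- and in-subtrees have $m_0$ and $m_1$ leaves. Complementation exchanges them, so we may assume $m_0\ge m_1$. Put $a_i=\Lambda_{t+1}(\mathcal V^i)$ and $b_i=\Lambda_{t+1}(\overline{\mathcal V^i})$. By (2a) and monotonicity,

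$$\Lambda_t(\mathcal V)\Lambda_t(\overline{\mathcal V})\ge\Big(a_0+\frac{a_1}2\Big)\max\{b_0,b_1\}\ge\sqrt{m_0}+\frac{\sqrt{m_1}}2\ge\sqrt{m_0+m_1}.$$

Since $\mathcal G=\overline{\mathcal G}$, we obtain $M^{1/4}\le\Lambda\le M$. Now apply (1a). ∎

### 4.3 Realisable Guarantees

Learner may want smaller regret on some groups than on others. Call $\phi:\mathcal G\to(0,\infty)$ *realisable* if some algorithm ensures $R_S^n\le\phi(S)$ for all data, groups and experts. Among guarantees that give the overall regret the smallest budget, the waking number characterises the realisable ones up to a constant factor.

**Theorem 13** *Suppose that $\phi(X)\le\phi(S)$ for all $S$. For $a\ge\phi(X)$, let $L(a)$ be the value of $L$ for the family $\mathcal G_a=\{S:\phi(S)\le a\}$.*

- *If $\phi$ is realisable, then $L(a)\le16a$ for all $a\ge\phi(X)$.*
- *If $L(a)\le a$ for all $a\ge\phi(X)$, then $130\phi$ is realisable.*

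**Proof** The first statement is (1a) applied to $\mathcal G_a$.

For the second, put $a_j=2^j\phi(X)$ for $j\ge0$. The hypothesis gives $\phi(X)\ge\ln2$, so $a_j\ge2^j\ln2$. Apply Theorem 6 to $\mathcal G_{a_j}$ with $\epsilon=1$ and $\delta=2^{-j}/(4N)$. By (3), the resulting threshold is at most

$$4a_j+4(j+2)\ln2+47a_j+4\ \le\ 65a_j.$$

The failure probabilities sum to $1/(2N)$. Every group $S$ lies in some $\mathcal G_{a_j}$ with $a_j\le2\phi(S)$. So Lemma 4 applies to the target $130\phi$. ∎

## 5. Conclusion

We determined, up to universal constants, the minimax mix-loss regret on every family of subsequences that includes the full sequence. For families of small dimension we also found the leading constant. The saving that Fixed Share achieves on intervals is one instance of a general asymmetry. Learner must pay for the many rounds at which a specialist might wake up. The choice of the rounds at which it falls asleep costs him only $O(d\ln(3L/d))$.

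**Open problems.** Algorithm 1 relies on a value function that we do not know how to compute efficiently. An efficient algorithm with the rate of Corollary 10 would be a natural first step. If $X\notin\mathcal G$, our upper bound still holds but need not be tight, as disjoint groups show. Finally, we do not know for which families the bound for bounded losses in Corollary 15 is tight.

## Appendix A. Other Loss Functions

In a general game, the experts and then Learner announce predictions after seeing the context. Reality then chooses an outcome $\omega$, and a prediction $p$ costs $\lambda(p,\omega)\in[0,\infty]$.

Suppose that the game is $\eta$-mixable. This means that for any weights $u^n$ and expert predictions $p^n$, some prediction has loss at most $-\frac1\eta\ln\sum_nu^ne^{-\eta\lambda(p^n,\omega)}$ on every outcome. Feeding the losses $\eta\lambda(p^n,\omega)$ to Algorithm 1 then gives all our upper bounds divided by $\eta$. This is the reduction of Adamskiy et al. (2016, Fact 19).

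The lower bound transfers if rounds may be repeated. Call a game *nontrivial* if there are predictions $p^0,p^1$, outcomes $\omega_0,\omega_1$ and $q\in(0,1)$ with two properties:

- $p^0$ minimises $(1-q)\lambda(\cdot,\omega_0)+q\lambda(\cdot,\omega_1)$, and the minimum is finite;
- $\mu:=\lambda(p^0,\omega_1)-\lambda(p^1,\omega_1)>0$.

Square loss on $[0,1]$ is an example, with $p^0=q=\frac12$, $p^1=1$ and $\omega_i=i$.

**Theorem 14** *For each nontrivial game there is a constant $c>0$ with the following property. Put $b=1/q$, and replace each of the $T$ rounds by $1+\lfloor\log_b\Lambda\rfloor$ consecutive rounds with the same context set. Then, with two experts, every algorithm can be forced to have regret at least $c\ln\Lambda$ on some group.*

**Proof** Put $c_0=\mu/(2\ln b)$ and $\theta=(\ln b)/(4b)\le\frac12$. Reality walks down a tree of $\theta$-weight $\Lambda^\theta$, and $S$ is a group that agrees with her path.

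In *idle* rounds both experts predict $p^0$, and Reality chooses an outcome on which Learner does no better than $p^0$. Such an outcome exists by the minimising property. Idle rounds decrease no regret. All rounds not described below are idle.

Consider a node $(t,x)$ whose subtree has weight $w=w_0+\theta w_1$, where $w_0$ and $w_1$ are the weights of its out- and in-subtrees. We show that Reality can move to a child $i$ while adding at least $c_0\ln(w/w_i)$ to $R_S^2+R_X^1$. If $w_1\ge w$, she simply takes the in-edge. Otherwise put

$$\pi=\frac{\theta w_1}w<\frac12,\qquad J=\Big\lceil\log_b\frac w{w_1}\Big\rceil,\qquad D_j=2c_0\pi b^j.$$

Since $w\le\Lambda$ and $w_1\ge1$, at least $J$ copies of round $t$ are available.

In copy $j=0,\dots,J-1$, Reality presents $x$, and experts 1 and 2 predict $p^0$ and $p^1$. Suppose that Learner predicts $p$, and let $a_j=\lambda(p^0,\omega_1)-\lambda(p,\omega_1)$. If $a_j<(b-1)D_j$, she chooses $\omega_1$ and continues. Otherwise she chooses $\omega_0$ and takes the out-edge.

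If she takes the out-edge in copy $j$, the minimising property shows that this copy adds at least $a_j/(b-1)\ge D_j$ to $R_X^1$. The earlier copies subtracted $\sum_{i<j}a_i\le D_j-D_0$. None of these copies counts for $S$. The net gain is at least $D_0\ge-c_0\ln(1-\pi)=c_0\ln(w/w_0)$.

If all $J$ copies end in $\omega_1$, she takes the in-edge. Here $\sum_ja_j\le D_J\le2c_0\theta b=\mu/4$. So the gain is

$$J\mu-2\sum_ja_j\ \ge\ J\mu/2\ \ge\ c_0\ln(w/w_1).$$

Summing along the path gives $R_S^2+R_X^1\ge c_0\ln\Lambda^\theta$. The theorem follows from (3). ∎

In particular, let $X_t=X$ and fix $N$. In every nontrivial mixable game, the minimax regret stays bounded as $T\to\infty$ if and only if the waking number does.

Finally we consider the Hedge setting, where $\ell_t^n\in[0,1]$ and Learner's loss $\hat\ell_t$ is the weighted average of the experts' losses. Let $T_S$ be the number of rounds with $x_t\in S$.

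**Corollary 15** *Let $m=\lceil\log_2(2T)\rceil$ and $C=61(L+\ln m)$. In the Hedge setting, Learner can ensure regret at most $3\sqrt{CT_S}$ on every group $S$.*

**Proof** We aggregate learning rates as in Koolen and Van Erven (2015). Run Algorithm 1 with $\epsilon=1$ on $Nm$ virtual experts $(n,i)$, with rates $\eta_i=2^{-i}$ for $i=1,\dots,m$. Its regret is at most $C$, as in the proof of (1a).

Give real expert $n$ weight proportional to $\sum_i\eta_iu_t^{n,i}$. Give virtual expert $(n,i)$ the loss $-\ln(1+\eta_i(\hat\ell_t-\ell_t^n))$. The mix loss is then zero in every round, so

$$\sum_{t:\,x_t\in S}\ln\big(1+\eta_i(\hat\ell_t-\ell_t^n)\big)\le C.$$

Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, the regret on $S$ is at most $C/\eta_i+\eta_iT_S$ for every $i$. If $T_S\le C$ the claim is trivial. Otherwise some $\eta_i$ lies between $\frac12\sqrt{C/T_S}$ and $\sqrt{C/T_S}$, and this rate gives the claim. ∎
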